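# The critical size of a permanent silo in interacting Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) model interacting language models by $m$ Gaussian mixture models (GMMs) that exchange samples, keep $r$ of them in a retrieval (RAG) set, and refit their weights by EM. For two mixture components, they bound the finite-horizon survival probability of a polarized state whose camps both exceed the neighborhood size $k$. We determine how small a camp can be and still survive forever.

Let $p<1$ be the mirroring probability and $\tau_r$ the $r$-bonacci constant, so that $\tau_2$ is the golden ratio. For two components whose standard deviation satisfies $\sigma\le 1/10$ and $\sigma\log(2r)\le1$, the critical size is
$$s_c=1+k\left(1-\frac{1}{(1-p)(1+\tau_r)}\right),$$
up to an error of $3\sigma k/(1-p)$. Every split into two larger camps is the limit with positive probability, and no split with a smaller nonempty camp is. If $\lfloor m/2\rfloor\neq s_c$ and $\sigma$ is small enough, every agent converges almost surely, and consensus is certain exactly when $\lfloor m/2\rfloor<s_c$.

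Neither the size bound nor convergence extends to many components. For $p\in(0,1)$, $r\ge2$, large $m$ and small $\sigma$, we construct $2m$ isotropic components such that, under global communication and with positive probability, the agents occupy $m$ different silos at all times and each changes silo infinitely often.

**Keywords:** Gaussian mixture models, interacting agents, polarization, mirroring, phase transition

## 1 Introduction

Populations of large language models (LLMs) that store one another's answers form silos, groups of agents with a common opinion. McGuinness et al. (2024) studied how these silos depend on the number $k$ of neighbors an agent can hear and on the probability $p$ that it hears its own opinion mirrored back. They reported that small $k$ appears to prevent global alignment, while large $p$ delays it.

Wang et al. (2025) reproduced these effects with GMM agents and gave the first theory for that model. They proved that their two-component Markov chain polarizes almost surely. They also bounded from below the probability of remaining polarized for $cm\log m$ steps, provided both camps have more than $k$ members. This hypothesis means that no agent listens to the other camp, and the bound vanishes as the horizon grows. In their simulations, global communication leads to a single silo, and they expect that mirroring only slows this down.

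In this paper we find how far the hypothesis on camp sizes can be weakened. For two components and small $\sigma$, a camp can last forever if the share of opposing messages it receives is below
$$a_r=\frac1{1+\tau_r},$$
and it cannot if the share is above $a_r$. The threshold equals $1/2$ only for $r=1$. It is about $0.382$ for $r=2$ and decreases to $1/3$. One consequence is that enough mirroring can prevent alignment altogether, even under global communication. We also show by example that the two-component picture fails when there are many components.

The closest earlier model is that of Martins (2008), whose agents add a fixed increment to their log-odds for each observed action. This resembles our case $r=1$, and Martins explains the stability of domain walls by the sign of the mean increment. The idea that a group is sustained by a bound on each member's outside contacts is the cohesion of Morris (2000). Voter models with finitely many confidence levels (Volovik and Redner, 2012) resemble the dynamics of the RAG, but have no weight that accumulates without bound. Replacement of extreme points is studied by Grinfeld et al. (2012), who also count the points below a level, and by Grinfeld et al. (2015). Wu et al. (2026) characterize when networks of models trained on each other's output lose statistical accuracy. None of these works treats an EM update on a farthest-point RAG, which is what produces $a_r$. Beyond Wang et al. (2025), we know of no published theorem about this chain.

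**Outline of paper.** Section 2 defines the chain. Section 3 states the threshold theorem and the examples. Section 4 compares the threshold with published simulations, and Sections 5 and 6 discuss the mechanism and the limits of our results. The proofs are in Appendices A and B.

## 2 Gaussian mixture models of interacting agents

**Background: the model of Wang et al.** Their theory concerns a chain in which one random agent is updated at a time and a message is a plain sample from the sender. We use this chain, with the mirroring and nearest-neighbor rules of their Algorithm 1.

### 2.1 The Markov chain

Fix $m\ge2$, $1\le k\le m-1$, $p\in[0,1)$ and $r\ge1$. Agent $i\in[m]$ holds a weight $w_i\in(0,1)$, the mixture
$$\mathcal F_i=w_i\,\mathcal N(-1,\sigma^2)+(1-w_i)\,\mathcal N(1,\sigma^2),$$
and a RAG $R_i$, which is a multiset of $r$ real numbers. One step proceeds as follows.

1. A receiver $i$ is drawn uniformly from $[m]$.
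2. With probability $p$ the sender is $j=i$. Otherwise $j$ is uniform among the $k$ other agents whose weights are nearest to $w_i$.
3. A message $y\sim\mathcal F_j$ replaces the point of $R_i$ farthest from $y$, giving $R_i'$.
4. The weight of the receiver becomes
$$w_i'=\frac1r\sum_{x\in R_i'}\frac{w_i}{w_i+(1-w_i)e^{2x/\sigma^2}}.$$

Ties are broken by any fixed rule. The uniform chain in Section 2.3 of Wang et al. is the case $k=m-1$, $p=1/m$. That section prints an argmin in step 3, but their algorithm and proofs remove the farthest point, as we do.

The *exposure* $\alpha_i$ of agent $i$ is $pw_i$ plus $1-p$ times the mean weight of its $k$ neighbors. A message to $i$ then has the form $y=S+\sigma Z$, where $S\in\{-1,1\}$, $\mathbb P(S=-1)=\alpha_i$, and $Z$ is an independent standard normal.

### 2.2 More components

With $n$ components $\mathcal N(\mu,\sigma^2I)$ of densities $\varphi_\mu$, an agent holds a weight vector $(w_\mu)$ and has mixture density $\varphi=\sum_\mu w_\mu\varphi_\mu$. Step 4 becomes
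$$w_\mu'=\frac1r\sum_{x\in R'}\frac{w_\mu\varphi_\mu(x)}{\varphi(x)}.$$
We use this version only with global communication, $k=m-1$. The *standard initialization* gives each agent weight $1-\epsilon$ on one component, spreads the remaining $\epsilon$ evenly over all $n$, and samples the RAG from the resulting mixture.

## 3 Silos and polarization

An agent's *silo* is its component of largest weight. Fix $0<\rho<1/2$ and let $C=e^{2(1-\rho)/\sigma^2}$. Following Wang et al., a two-component state is *level-$\ell$ polarized* if each agent either has $w_i\le(1+C^\ell)^{-1}$ and $R_i\subset1\pm\rho$, or has $1-w_i\le(1+C^\ell)^{-1}$ and $R_i\subset-1\pm\rho$.

**Remark 1.** For $r\ge2$, the chain remains level-$\ell$ polarized during a step only if the message lands in the window containing the receiver's RAG. It therefore remains so throughout $t$ steps with probability at most $\eta^t$, where $\eta=\mathbb P(\sigma|Z|\le\rho)$. The argument behind Theorem 2 of Wang et al. gives the lower bound $\eta^te^{-tC^{-\ell}}$, so little can be gained for that event. One outlying message does not usually change an agent's silo, however, and it is silos that we follow.

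**Definition 1.** Agent $i$ *converges to the pole* $+1$ if $w_i\to0$, and to the pole $-1$ if $w_i\to1$. The chain *settles on* $A\subset[m]$ if the agents in $A$ converge to $+1$ and the others to $-1$. The sets $A$ and $A^c$ are the *camps*. The chain reaches *consensus* if it settles with one camp empty.

### 3.1 The critical size

Let $\tau_r\in[1,2)$ be the positive root of $\tau^r=\tau^{r-1}+\dots+\tau+1$, and put $a_r=1/(1+\tau_r)\in(1/3,1/2]$. When all agents are near the poles, a member of a camp of size $s$ hears the other camp with probability about
$$b(s)=(1-p)\,\frac{(k+1-s)_+}{k}.$$
We use this formula for real $s$ as well. Our standing assumption for two components is
$$\sigma\le\tfrac1{10},\qquad \sigma\log(2r)\le1. \tag{1}$$

**Definition 2.** A size $s$ is *supercritical* if $b(s)\le a_r-3\sigma$, and *subcritical* if $b(s)\ge a_r+3\sigma$.

With $s_c=1+k\,(1-a_r/(1-p))$, these conditions read $s\ge s_c+3\sigma k/(1-p)$ and $s\le s_c-3\sigma k/(1-p)$. Under (1), every size $s\ge k+1$ is supercritical.

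**Theorem 1.** *Consider the two-component chain under (1), started from any state.*

i. *Let $A\subset[m]$ be such that each nonempty camp has supercritical size. Then the chain settles on $A$ with positive probability. If it starts level-$\ell$ polarized with these camps, then with probability at least $1-c_1me^{-c_2\ell}$ it settles on $A$ and no agent ever changes silo. The constants $c_1,c_2>0$ depend only on $r$ and $\sigma$.*

ii. *Let $s\ge1$ be a subcritical integer. Almost surely, if $m-s$ agents converge to the same pole, then all $m$ agents do.*

iii. *If $\lceil m/2\rceil$ is supercritical, or if $b(m/2)\ge a_r+27\sigma$, then the chain settles almost surely.*

The proof is in Appendix A. Part i extends stability to an infinite horizon and to camps that do hear each other. Part ii is the matching lower bound on the size of a camp.

### 3.2 The consensus threshold

**Corollary 1.** *Consider the two-component chain, started from any state.*

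i. *Fix $m,k,p,r$ with $\lfloor m/2\rfloor\ne s_c$. For all sufficiently small $\sigma$, the chain settles almost surely, and consensus has probability one if and only if $\lfloor m/2\rfloor<s_c$.*

ii. *Let $k=m-1$ and assume (1). If $p\le1-2a_r-54\sigma$, consensus has probability one for every $m$. If $p>1-2a_r+6\sigma$, it has probability less than one for all large $m$.*

*Proof.* For part i, either $b(\lceil m/2\rceil)<a_r$ or $b(m/2)>a_r$. Indeed, $b$ is strictly decreasing where it is positive, and $b(\lfloor m/2\rfloor)\neq a_r$. So Theorem 1.iii applies for small $\sigma$. Every split other than consensus has a nonempty camp of size at most $\lfloor m/2\rfloor$, and Theorem 1.i–ii give the rest. Part ii follows in the same way, since $b(m/2)\ge(1-p)/2$ and $b(\lfloor m/2\rfloor)\to(1-p)/2$ as $m\to\infty$. ∎

Thus, for large populations with global communication and small $\sigma$, the critical mirroring probability is $1-2a_r=(\tau_r-1)/(\tau_r+1)$. It equals $0$ for $r=1$ and $\sqrt5-2$ for $r=2$, and it increases to $1/3$.

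### 3.3 Many components

Wang et al. indicate that their finite-horizon results carry over to higher dimensions. The long-run conclusions of Theorem 1 do not. Let $\mathfrak e_1,\dots,\mathfrak e_m$ be the standard basis of $\mathbb R^m$, with indices taken modulo $m$.

**Theorem 2.** *Fix $p\in(0,1)$ and $r\ge2$, and let $k=m-1$. For every sufficiently large $m$ there is a $\delta>0$ such that the following hold for all sufficiently small $\sigma$. In each case we use the standard initialization, and the stated event has probability tending to one as $\epsilon\to0$.*

i. *Let the means be $\mathfrak e_1,\dots,\mathfrak e_m$, and start agent $i$ on $\mathfrak e_i$. No agent ever changes silo, and each agent's weight on its own component tends to one.*

ii. *Let the means be $\mu_i^\pm=\mathfrak e_i\pm\delta(\mathfrak e_{i+1}-\mathfrak e_{i-1})$ for $i\in[m]$, and start agent $i$ on $\mu_i^+$. For every $i$, the silo of agent $i$ is always $\mu_i^+$ or $\mu_i^-$, and is each of them infinitely often.*

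The proof is in Appendix B. In part i, silos of size one survive although an arbitrarily large share $1-p$ of their messages comes from outside. After the map $x\mapsto2x-\vec1$, this example belongs to the hypercube family in Remark 4 of Wang et al. In part ii, the number of silos is constant while membership keeps changing. These are the *unstable silos* of Wang et al., and here they last forever.

## 4 Comparison with empirical results

We ran no new simulations. The table evaluates Corollary 1.i at $m=30$ and $k=29$, where the critical mirroring probability is $p_c=1-29a_r/15$.

| $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $a_r$ | 0.500 | 0.382 | 0.352 | 0.337 | 0.333 |
| $p_c$ | 0.033 | 0.262 | 0.319 | 0.348 | 0.355 |

The experiment in which Wang et al. always reach one silo has $p=0.2$ and $r=10$, which is below the threshold. At $p=0.7$ their simulations had not converged. For that value and $r=5$, the two-component chain can keep a balanced split forever when $\sigma\le0.06$, and can keep any split when $\sigma\le0.01$. Their experiments use thirty components and an additional query step, so this comparison is only suggestive.

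## 5 Discussion

The following heuristic explains the constant $a_r$. Consider an agent near the pole $+1$ with exposure $a$, and let $\theta=a/(1-a)$. Each message evicts a point of the opposite sign whenever one is present. The number of negative points in the RAG is therefore a reflected random walk on $\{0,\dots,r\}$, which is at zero a fraction $(1+\theta+\dots+\theta^r)^{-1}$ of the time.

The EM update of a tiny weight is dominated by the RAG point most favorable to it. One negative point raises $\log w_i$ by about $2/\sigma^2$, and a RAG without negative points lowers it by about the same amount. The agent thus grows more certain exactly when its RAG is free of dissent more than half of the time. This is the condition $\theta+\dots+\theta^r<1$, or $a<a_r$. A longer memory makes a camp more fragile, because it retains dissent for longer.

A proof has to deal with exposures that depend on the whole system, with neighborhoods that change, and with outlying messages that linger in the RAG. We control these by one-step drift inequalities that hold for every RAG. The method combines a Poisson equation with a Lyapunov function, as in Meyn and Tweedie (2009). The error in the threshold is $O(\sigma)$, uniformly in $m$, $k$, $p$ and in all $r$ allowed by (1).

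## 6 Conclusion

For two well-separated components, the size needed for a permanent silo is $s_c$, and it can be much smaller than $k$. With many components, there are examples in which singletons persist and agents never converge. We have not determined the behavior inside the critical window, for $\sigma>1/10$, or with the query step of the full algorithm. We also give no useful estimate of the probability of a permanent split from an unpolarized start. Whether LLM populations have a comparable mirroring threshold is an empirical question.

## Appendix A. Proof of Theorem 1

Assume (1). A prime denotes a value after one update, and $\Delta$ denotes the change. The reflection $x\mapsto-x$, $w\mapsto1-w$ gives a chain of the same kind, so every statement has a mirror image.

We use two standard facts (Durrett, 2019). A nonnegative supermartingale converges almost surely to a finite limit. Lévy's zero–one law states that, for an event $E$ determined by the trajectory, $\mathbb P(E\mid\text{history up to }t)\to1_E$ almost surely.

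### A.1 Elementary bounds

The first lemma is a variant of Proposition 3 of Wang et al., valid in any dimension.

**Lemma 1.** *If an agent's last $r$ messages lie in a closed ball of radius $h$, then its RAG lies in the concentric ball of radius $3h$.*

*Proof.* A RAG point outside the larger ball was present during all $r$ updates. It is more than $2h$ from each of the messages, while they are within $2h$ of each other. So none of the messages was evicted, and the RAG has $r+1$ points, which is impossible. ∎

Define the scaled log-odds $L_i=\frac{\sigma^2}2\log\frac{1-w_i}{w_i}$. Convergence to the pole $\pm1$ means $L_i\to\pm\infty$.

**Lemma 2.** *At each update,*
$$L+\min R'\le L'\le\max(L+\min R',0)+\tfrac\sigma2,\qquad L'\ge\min(L+\max R',0)-\tfrac\sigma2 .$$

*Proof.* Let $\omega(L)=(1+e^{2L/\sigma^2})^{-1}$, a decreasing function. Step 4 reads $\omega(L')=\frac1r\sum_{x\in R'}\omega(L+x)$, which gives the first inequality. It also gives $\omega(L')\ge\omega(L+\min R')/r$, and hence
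$$e^{2L'/\sigma^2}\le2r\,e^{2\max(L+\min R',0)/\sigma^2}.$$
Since $\sigma^2\log(2r)\le\sigma$, the second inequality follows. The third is its mirror image. ∎

For $a\in(0,1)$ put
$$\theta=\frac a{1-a},\qquad \pi=\pi(a)=\Big(\sum_{l=0}^r\theta^l\Big)^{-1},\qquad D(a)=2\pi(a)-1.$$
The function $D$ is strictly decreasing and vanishes at $a_r$.

**Lemma 3.** *We have $|D(a)|\ge\frac32|a-a_r|$. For $a\le a_r$ we also have $D(a)\le8(a_r-a)$.*

*Proof.* The ratio $(1-a)/\pi=1+\frac{\theta}{1+\theta}\sum_{l=1}^{r-1}\theta^l$ is nondecreasing in $a$. Comparing with its value at $a_r$ gives $|D(a)|\ge|a-a_r|/(1-a_r)$, and $a_r>1/3$. For $a\le1/2$,
$$|\pi'(a)|=\frac{\pi^2\sum_{l=1}^rl\theta^{l-1}}{(1-a)^2}\le\frac1{(1-a)^2}\le4,$$
because $\sum_{l=1}^r l\theta^{l-1}\le(\sum_{l=0}^r\theta^l)^2$. ∎

### A.2 The drift of the RAG

Fix a RAG $R$ and a message $y=S+\sigma Z$ with $\mathbb P(S=-1)=\alpha$. Let $v$ be the evicted point. We use the following notation.

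- $u=\min R$, and $K$ is the number of negative points of $R$.
- $\chi=1$ if $K=0$, and $\chi=-1$ otherwise. Thus $\chi$ is a pole nearest to $u$.
- $e(x)=\operatorname{dist}(x,\{-1,1\})$, and $J$ is the number of points of $R$ with $e(x)\ge1/3$.
- $T_B=\sum_{x\in R}\min(e(x),B)$ for $B\ge1$.
- $I=1\{\sigma|Z|\ge1/3\}+1\{e(v)\ge1/3\}$.

We have $e(y)\le\sigma|Z|$ and $\mathbb E|Z|\le0.8$. For $\sigma\le1/10$, the Gaussian tail bound gives $\mathbb P(\sigma|Z|\ge1/3)\le\sigma/100$. Since $I+\Delta J\le2\cdot1\{\sigma|Z|\ge1/3\}$, we obtain
$$\mathbb EI\le\frac\sigma{50}-\mathbb E\Delta J,\qquad \mathbb E\min(e(v),B)\le0.8\sigma-\mathbb E\Delta T_B. \tag{2}$$

Let $K^*$ be $K-S$ clipped to $[0,r]$. We claim that $K'=K^*$ when $I=0$. This is clear if $v$ is within $1/3$ of $-S$. If $v$ is within $1/3$ of $S$, then $|y-v|<2/3$. Every point of $R$ is then at distance less than $1$ from $S$ and has the sign of $S$, so $K'=K=K^*$. In all cases, therefore, $|K'-K^*|\le2I$.

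Now fix $a\in(0,1)$. Set $f_0=f_{r+1}=0$ and
$$f_j=\frac{\pi}{1-a}\sum_{l=0}^{r-j}\theta^l\quad(1\le j\le r),\qquad \phi=f_1+\dots+f_K.$$
For $1\le j\le r$ we have $\pi/(1-a)\le f_j\le f_1\le2$. The last bound holds because $f_1\le1/(1-a)$ and $f_1=(1-\pi)/a\le1/a$. Direct substitution gives
$$af_{K+1}-(1-a)f_K=1\{K=0\}-\pi .$$
If $K$ moved to $K^*$, the mean change of $\phi$ would be $\alpha f_{K+1}-(1-\alpha)f_K$. Replacing $K^*$ by $K'$ alters $\phi$ by at most $4I$. Hence
$$\Big|\,2\,\mathbb E\Delta\phi-\big(\chi-D(a)+2(\alpha-a)(f_K+f_{K+1})\big)\Big|\le8\,\mathbb EI. \tag{3}$$

Finally, let $g=(1+u)_+$ if $0<K<r$, let $g=0$ otherwise, and put $G=\chi+g\in[-1,1]$.

**Lemma 4.** *The functions $\Psi=2\phi+8J+4T_B$ and $\Phi=2\phi-2.5\,T_1-10.5\,J$ of the RAG are bounded, and the following hold for every $R$.*

i. *If $\alpha\le a\le1/2$, then $\max(u,1-B)\ge D(a)-3.4\sigma+\mathbb E\Delta\Psi$.*

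ii. *If $\alpha\ge a$ and $\pi\ge1/4$, then $G\le D(a)+2.3\sigma-\gamma(\alpha-a)+\mathbb E\Delta\Phi$, where $\gamma=\min(2\pi,4\pi-1)\in[0,2]$.*

*Proof.* For part i, let $z$ be a point of $R$ farthest from $1$. Either $z=u$, or $z>1$ and $e(z)=z-1\ge1-u$. In both cases $u\ge\chi-e(z)$, so
$$\max(u,1-B)\ge\chi-\min(e(z),B).$$
If $z\ne1$, then $z$ is evicted whenever $y$ and $z$ lie on opposite sides of $1$. This has probability at least $(1-\alpha)/2\ge1/4$. By (2),
$$\min(e(z),B)\le3.2\sigma-4\,\mathbb E\Delta T_B,$$
and this also holds when $z=1$. By (3) and (2),
$$\chi\ge D(a)+2\,\mathbb E\Delta\phi+8\,\mathbb E\Delta J-0.16\sigma.$$
These three inequalities give part i.

For part ii, suppose first that $0<K<r$. If $S=1$ and $I=0$, the evicted point is negative. It is an extreme point of $R$, so it equals $u$, and $\min(e(u),1)\ge g$. Thus
$$(1-\alpha)g\le\mathbb E\min(e(v),1)+\mathbb EI.$$
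This case requires $r\ge2$, and then $\pi\ge1/4$ forces $1/(1-a)=1+\theta\le2.5$. Write $g=g\frac{1-\alpha}{1-a}+g\frac{\alpha-a}{1-a}$ and use (2) to get
$$g\le2.5\,\big(0.8\sigma-\mathbb E\Delta T_1+\mathbb EI\big)+1\{0<K<r\}\,\frac{\alpha-a}{1-a}.$$
This also holds for $K\in\{0,r\}$, since the bracket is nonnegative by (2). By (3),
$$\chi\le D(a)+2\,\mathbb E\Delta\phi-2(\alpha-a)(f_K+f_{K+1})+8\,\mathbb EI.$$
The lower bound on $f_j$ gives $2(f_K+f_{K+1})-1\{0<K<r\}/(1-a)\ge\gamma$. Add the last two displays and bound $10.5\,\mathbb EI$ by (2). The resulting constant is $2.21\sigma$. ∎

### A.3 Locking in a large camp

**Lemma 5.** *Let $A\subset[m]$ have supercritical size, and define $H>0$ by $\omega(H)=\sigma/4$. Suppose every $i\in A$ starts with $R_i\subset[-2,2]$ and $L_i\ge H+x$, where $x\ge0$. With probability at least $1-c_3|A|e^{-c_4x}$, every $i\in A$ has $L_i\ge H$ at all times and $L_i\to+\infty$. The constants $c_3,c_4>0$ depend only on $r$ and $\sigma$.*

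*Proof.* Take $a=a_r-2.5\sigma$, so that $D(a)-3.4\sigma\ge0.35\sigma$ by Lemma 3. Fix $i\in A$. Let $u_n$ and $\Psi_n$ be the values of $u$ and $\Psi$ after its $n$th update, and let $Z_n$ be the noise in that update. Put
$$M_N=\sum_{n=1}^N\big(\mathbb E[\Psi_n\mid\text{history just before update }n]-\Psi_n\big).$$
This is a martingale with bounded increments. Suppose the exposure of $i$ is at most $a$ at its first $N$ updates. Summing Lemma 4.i over these updates, and adjusting the two end terms, gives
$$\sum_{n=1}^N\max(u_n,1-B)\ge0.35\sigma N+M_N-c,$$
where $c$ depends only on $r$, $\sigma$ and $B$.

We next remove the truncation. By Lemma 1, and by the initial bound when $n<r$,
$$|u_n|\le3\max_{(n-r)_+<l\le n}(1+\sigma|Z_l|).$$
Let $\zeta_l=(4+3\sigma|Z_l|-B)_+$. These variables are i.i.d. and have all exponential moments. Choose $B$ so that $r\,\mathbb E\zeta_1\le0.1\sigma$. Then
$$\sum_{n=1}^N\big(\max(u_n,1-B)-u_n\big)\le r\sum_{l=1}^N\zeta_l .$$
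By Lemma 2, the value of $L_i$ after its $N$th update is at least
$$H+x+0.1\sigma N-\Gamma_i,\qquad \Gamma_i=c+\sup_{n\ge0}\big(-M_n-0.1\sigma n\big)+\sup_{n\ge0}\Big(r\sum_{l\le n}\zeta_l-0.15\sigma n\Big). \tag{4}$$
The Azuma–Hoeffding and Chernoff bounds, summed over $n$, give $\mathbb P(\Gamma_i>x)\le c_3e^{-c_4x}$.

It remains to check the exposures. Suppose all members of $A$ have weight at most $\sigma/4$. Then the $\min(|A|-1,k)$ nearest neighbors of a member have weight at most $\sigma/2$, so its exposure is at most $b(|A|)+\sigma/2\le a$. On the event $\max_{i\in A}\Gamma_i\le x$, induction on time shows that (4) applies at every update. ∎

**Lemma 6.** *Let $h,x>0$, and suppose $L_i\ge-h$. With probability bounded below uniformly over all such states, a bounded number of steps gives $L_i\ge x$ and $R_i\subset[-2,2]$ without changing any other agent.*

*Consequently, if $A$ has supercritical size, then almost surely on the event $\limsup_t\min_{i\in A}L_i>-\infty$, every member of $A$ converges to $+1$.*

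*Proof.* At each step, with probability bounded below, agent $i$ receives a message in $[3/4,5/4]$. Such an update gives $L_i'\ge\min(L_i,-\sigma/2)$ by the third inequality of Lemma 2, whatever the RAG contains. From the $r$th consecutive such update on, $R_i\subset[1/4,7/4]$ by Lemma 1, and $L_i$ rises by at least $1/4$ per update. This proves the first claim.

Apply it to the members of $A$ in turn, and then apply Lemma 5 with large $x$. From every state with $\min_{i\in A}L_i\ge-h$, the probability that all of $A$ converges to $+1$ is at least a positive constant depending on $h$. Lévy's law, applied for each integer $h$, gives the second claim. ∎

### A.4 Eroding a small camp

Let $\alpha^+$ be $(1-p)/k$ times the sum of the $k+1$ smallest weights. An agent and its neighbors are $k+1$ distinct agents, so $\alpha_i\ge\alpha^+-w_i$ for every $i$.

**Lemma 7.** *Fix $a$ with $\pi(a)\ge1/4$. There are a constant $H_1$ and a function $V\ge0$ of the state, with $V-\max(0,\max_iL_i)$ bounded, such that*
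$$m\,\mathbb E\Delta V\le D(a)+4\sigma-\gamma(\alpha^+-a)$$
*whenever $\max_iL_i\ge H_1$ and $\alpha^+\ge a+\sigma/10$.*

*Proof.* After any update, $u'\le G'+\sigma|Z|$. If $0<K'<r$, this follows from the definition of $g$. Otherwise $y$ has sign $\chi'$, and $u'\le y\le\chi'+e(y)$. Since $G'\ge-1$, Lemma 2 gives
$$L'\le\max(L,1)+G'+\sigma|Z|+\sigma/2. \tag{5}$$

Put $Y_i=L_i-G(R_i)-\Phi(R_i)$. Call $i$ *high* if $L_i\ge1$ and $w_i\le\sigma/10$. A high agent has $\alpha_i\ge\alpha^+-\sigma/10\ge a$. When it is updated, (5) gives
$$\Delta Y_i\le X:=G-\Delta\Phi+\sigma|Z|+\sigma/2.$$
By Lemma 4.ii and $\gamma\le2$,
$$\mathbb EX\le\beta:=D(a)+3.8\sigma-\gamma(\alpha^+-a).$$
Also $|X|$ is at most a constant plus $\sigma|Z|$. So there is a fixed $\lambda>0$ with $\mathbb Ee^{\lambda X}\le1+\lambda(\beta+\sigma/10)$. For an agent that is not high, both $e^{\lambda Y_i}$ and $\mathbb Ee^{\lambda Y_i'}$ are bounded, by (5).

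Let $W=1+\sum_ie^{\lambda Y_i}$ and $V=\lambda^{-1}\log W$. Each agent is updated with probability $1/m$, and $\beta$ is bounded. Hence
$$\mathbb E\Delta W\le\frac\lambda m\Big(\beta+\frac\sigma{10}\Big)W+c$$
for a constant $c$. Now use $\Delta V\le\Delta W/(\lambda W)$, and choose $H_1$ so large that $cm/(\lambda W)\le\sigma/10$. ∎

We apply Lemma 7 through the following observation.

(∗) *If $V\ge0$ and $\mathbb E\Delta V\le0$ on a set $\mathcal A$ of states, then the event that the chain eventually stays in $\mathcal A$ and $V\to\infty$ is null.*

Indeed, $V$ started at any fixed time and stopped on leaving $\mathcal A$ is a nonnegative supermartingale.

### A.5 Completing the proof

*Part i.* Level-$\ell$ polarization implies $|L_i|\ge\ell(1-\rho)\ge\ell/2$ and $R_i\subset[-2,2]$ for all $i$. Apply Lemma 5 to $A$ and its mirror image to $A^c$, with $x=\ell/2-H$. A union bound gives the stated probability, after enlarging $c_1$ to cover $\ell<2H$. From an arbitrary state, Lemma 6 and its mirror image reach the hypotheses of Lemma 5 for both camps, with $x$ as large as we like, with positive probability.

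*Part ii.* By reflection, suppose that $m-s$ agents converge to $-1$. At most $s$ of the $k+1$ smallest weights belong to other agents, so
$$\liminf_t\alpha^+\ge b(s)\ge a_r+3\sigma.$$
Take $a$ to be the smaller of $a_r+2.8\sigma$ and the solution of $\pi(a)=1/4$. In the first case Lemma 3 gives $D(a)\le-4.2\sigma$. In the second, $D(a)=-1/2\le-5\sigma$. So the drift in Lemma 7 is negative, and by (∗), almost surely $\max_iL_i$ does not tend to $+\infty$. The size $m$ is supercritical, so the mirror image of Lemma 6 with $A=[m]$ shows that all agents converge to $-1$.

*Part iii.* Let $s$ be the least supercritical positive integer. Suppose the $s$th largest of the $L_i$ does not tend to $-\infty$. Then some fixed set $A$ of size $s$ has $\limsup_t\min_{i\in A}L_i>-\infty$, and it converges to $+1$ by Lemma 6. Any other agent $j$ either has $L_j\to-\infty$, or converges to $+1$ by Lemma 6 applied to $A\cup\{j\}$. So the chain settles. By reflection, it also settles if the $s$th smallest of the $L_i$ does not tend to $+\infty$.

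It remains to rule out the event $\Omega_0$ on which the $s$th largest tends to $-\infty$ and the $s$th smallest tends to $+\infty$. If $s\le\lceil m/2\rceil$, the $s$th largest is at least the $s$th smallest, so $\Omega_0$ is empty.

Otherwise $s\ge2$, and by hypothesis $b(m/2)\ge a_r+27\sigma$. Let $\alpha^-$ and $V^-$ be the mirror images of $\alpha^+$ and $V$. On $\Omega_0$ we have $\max_iL_i\to+\infty$, $\min_iL_i\to-\infty$, and
$$\liminf_t\alpha^\pm\ge b(s-1)>a_r-3\sigma.$$
Take $a=a_r-3.2\sigma>0$. Then $\gamma\ge1$, and $D(a)\le25.6\sigma$ by Lemma 3.

The agents with the $k+1$ smallest weights and those with the $k+1$ largest have at least $2k+2-m$ members in common. Each common member contributes $w_j+(1-w_j)=1$ to the two sums defining $\alpha^\pm$. Hence $\alpha^++\alpha^-\ge2b(m/2)$ in every state. Whenever Lemma 7 and its mirror image both apply,
$$m\,\mathbb E\Delta(V+V^-)\le2\big(29.6\sigma+a-b(m/2)\big)=2\big(a_r+26.4\sigma-b(m/2)\big)<0.$$
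On $\Omega_0$ they both apply at all large times, and $V+V^-\to\infty$. By (∗), $\Omega_0$ is null. ∎

## Appendix B. Proof of Theorem 2

We first show that each agent stays near its own basis vector, and then that it oscillates in part ii. The second step uses the invasion-rate argument of stochastic persistence theory (Schreiber et al., 2011).

### B.1 Keeping the agents apart

Let $\delta\le1/6$. *Cluster $j$* is $\{\mathfrak e_j\}$ in part i and $\{\mu_j^+,\mu_j^-\}$ in part ii. In either case all means have the same norm, which is at most $2$, and cluster $j$ lies within $\sqrt2\,\delta$ of $\mathfrak e_j$. Call a state *separated* if every agent has weight at least $1-\delta$ on its own cluster. In a separated state, each agent's silo lies in its own cluster.

Fix an agent $i$ and $j\ne i$. Let $\Lambda$ be $\sigma^2$ times the logarithm of the ratio of agent $i$'s weights on clusters $i$ and $j$. Equal norms give $\varphi_\mu(x)/\varphi_\nu(x)=e^{\langle x,\mu-\nu\rangle/\sigma^2}$. A ratio of sums of positive terms is at least the smallest termwise ratio, so each update of $i$ satisfies
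$$\Delta\Lambda\ge\min_{x\in R_i'}\big(x_i-x_j-3\delta\|x\|\big). \tag{6}$$

Generate the $N$th message to $i$ from i.i.d. triples $(j_N,U_N,Z_N)$. Here $j_N$ is the sender and $Z_N$ is standard normal in $\mathbb R^m$. The uniform variable $U_N$ selects a component by inversion, with the sender's own cluster listed first.

Call the update *regular* if $U_N\le1-\delta$ and $\sigma\|Z_N\|\le\delta/2$. In a separated state, a regular message lies within $2\delta$ of $\mathfrak e_{j_N}$. For $N\ge r$, Lemma 1 shows that every RAG point has norm at most
$$P_N=3\max_{N-r<l\le N}(2+\sigma\|Z_l\|).$$

Fix a window length $Q>r$. For $N\ge Q$, let $E_N$ be the event that updates $N-Q+1,\dots,N$ are regular, none has sender $j$, and some $r$ consecutive ones have sender $i$. Let $E_N'\subset E_N$ be the event that, in addition, the last $r$ have sender $i$.

Suppose all states so far are separated. By Lemma 1, on $E_N$ each RAG point is within $6\delta$ of some $\mathfrak e_l$ with $l\ne j$. On $E_N'$ each is within $6\delta$ of $\mathfrak e_i$. So (6) gives
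$$\Delta\Lambda\ge X_N:=1_{E_N'}-15\delta-2P_N1_{E_N^c}.$$
As $\sigma\to0$ we have $P_N\to6$ in $L^1$. Therefore
$$\liminf_{\sigma\to0}\mathbb EX_N\ge p^r-15\delta-13\Big(Q\delta+\frac Q{m-1}+(1-p^r)^{\lfloor Q/r\rfloor}\Big).$$
The right side is positive if we choose $Q$ large, then $m\ge3$ large, and then $\delta$ small. Take $\sigma$ small enough that $\mathbb EX_N>0$.

The sequence $(X_N)$ is stationary and $Q$-dependent, so it obeys the strong law of large numbers. By (6), each of the first $Q$ increments is at least $-2$ times the largest norm among the initial RAG points and the first $Q$ messages. This norm is tight uniformly in $\epsilon$. Hence there are $c>0$ and a random variable $\Gamma$, tight uniformly in $\epsilon$, such that after the $N$th update
$$\Lambda\ge\Lambda^{(0)}+cN-\Gamma,$$
provided all earlier states were separated.

As $\epsilon\to0$, the initial value $\Lambda^{(0)}$ tends to infinity. So with probability tending to one, $\Lambda^{(0)}-\Gamma\ge\sigma^2\log(m/\delta)$ for all pairs $(i,j)$. Call this event $\mathcal C$. On $\mathcal C$, induction on time shows that every state is separated, and that each agent's weight outside its cluster decays exponentially in $N$. This proves part i and the first assertion of part ii.

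### B.2 Oscillation

Fix $i$, let $d=\mathfrak e_{i+1}-\mathfrak e_{i-1}$, and let $w_\pm$ and $\varphi_\pm$ be the weights and densities of $\mu_i^\pm$. We first show that $\limsup w_+>0$ almost surely on $\mathcal C$.

Suppose instead that $w_+\to0$. The weight outside cluster $i$ decays exponentially, and $P_N=O(\sqrt{\log N})$ almost surely. So eventually $\varphi(x)\le2\varphi_-(x)+w_+\varphi_+(x)$ for all $x\in R_i'$. It follows that
$$w_+'\ge\frac{\xi}{r(2+\xi)},\qquad \xi=w_+\exp\Big(\frac{2\delta}{\sigma^2}\max_{x\in R_i'}\langle x,d\rangle\Big).$$
Since $w_+'\to0$, we must have $\xi\to0$. Thus eventually
$$\Delta\log w_+\ge\frac{2\delta}{\sigma^2}\max_{x\in R_i'}\langle x,d\rangle-\log(3r). \tag{7}$$

If updates $N-r,\dots,N$ are all regular, put
$$Y_N=1\{j_N=i+1\}-1\{j_N=i-1\text{ and }j_{N-r},\dots,j_{N-1}\text{ are not all }i\}-9\delta.$$
Otherwise put $Y_N=-2P_N$. On $\mathcal C$, the maximum in (7) is at least $Y_N$. In the irregular case this follows from the norm bound. In the regular case the newest message shows it, except when $j_N=i-1$ and the previous $r$ senders are all $i$. In that situation $r-1\ge1$ points within $6\delta$ of $\mathfrak e_i$ remain in the RAG, and they satisfy $\langle x,d\rangle\ge-9\delta$.

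We have
$$\liminf_{\sigma\to0}\mathbb EY_N\ge\frac{(1-p)p^r}{m-1}-9\delta-13(r+1)\delta.$$
We choose $\delta$ small enough that this is also positive. For small $\sigma$, we then have $2\delta\,\mathbb EY_N/\sigma^2>\log(3r)$. The strong law and (7) give $\log w_+\to+\infty$, a contradiction. Hence $\limsup w_+>0$, and the same holds for $w_-$ on exchanging $i+1$ and $i-1$.

Finally, choose $\kappa>1$ and a ball centered at $\mu_i^+$ such that, on the concentric ball of three times the radius, $\varphi_+\ge\kappa\varphi_\mu$ for every other component $\mu$. At each step, with probability bounded below, agent $i$ receives a message in the smaller ball. Such an update gives $w_+'\ge w_+/r$. From the $r$th consecutive such update on, the odds $w_+/(1-w_+)$ are multiplied by at least $\kappa$, by Lemma 1.

So from any state with $w_+\ge h>0$, the weight $w_+$ exceeds $1/2$ at a later time with probability at least a positive constant depending on $h$. Apply Lévy's law to the events $\{w_+>1/2\text{ at some time after }t_0\}$, for integers $t_0$ and rational $h$. It shows that $w_+>1/2$ infinitely often, almost surely on $\mathcal C$. The same holds for $w_-$, which completes the proof. ∎
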